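\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsthm,amssymb,tikz}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\dist[1]{\langle#1\rangle}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ord{\operatorname{ord}}
\newcommand\dst{\operatorname{dist}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}

\title{Binarization Trees with the Fewest Coins\\ for a Fair Die}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A {\em binarization tree\/} exchanges a roll of a die for tosses of
biased coins with no loss of entropy.  We ask how many {\em different\/} coins
this takes when the die is fair and has $m$ faces.  We show that
$(1+o(1))\sqrt{8\ln m/\ln\ln m}$ coins suffice for every $m$, and that this
many are necessary for almost all $m$.  If the coins are replaced by dice with
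at most $d$ faces, for a fixed $d$, the answer is divided by $\sqrt{d-1}$.
For almost all $m$, the same formula gives the number of additions needed to
build $m$ from 1 when multiplications are free and subtraction is not allowed.
The upper bound uses a number system whose digits cost nothing.  The lower
bound combines a gap principle with a maximum-entropy count.
\end{abstract}


\section{Introduction}
An {\em $m$-binarization tree\/} is a binary tree whose leaves are in
one-to-one correspondence with the faces of an $m$-faced die~\cite{pae}.  Each
node carries a coin, whose bias is the conditional probability of branching
left.  Zhou and Bruck~\cite{zhou-bruck} used one such tree to extract random
bits from a die, and Pae~\cite{pae} showed that every tree serves this purpose
without losing entropy.  Pae also observed that the tree can be run in the
other direction.  Tossing the coins from the root down rolls the die, so the
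tree is a generating tree in the sense of Knuth and Yao~\cite{knuth-yao} that
has several sources and never repeats a label.  This observation invites the
question of how many sources are needed.

The question is already substantial for a fair die.  The tree that splits off
one face at a time uses the $m-1$ biases $1/m,\dots,1/3,1/2$.  For $m=6$ one
does better with the following tree, in which each node shows the number of
leaves under it:
\begin{equation}\label{eq:six}
\begin{tikzpicture}[baseline=-12mm,level distance=8mm,
 level 1/.style={sibling distance=26mm},
 level 2/.style={sibling distance=11mm},
 level 3/.style={sibling distance=7mm},
 nd/.style={circle,draw,inner sep=1.5pt},
 lf/.style={rectangle,draw,inner sep=3pt}]
\node[nd]{6}
 child{node[nd]{3} child{node[lf]{}}
   child{node[nd]{2} child{node[lf]{}} child{node[lf]{}}}}
 child{node[nd]{3} child{node[lf]{}}
   child{node[nd]{2} child{node[lf]{}} child{node[lf]{}}}};
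\end{tikzpicture}
\end{equation}
Its five nodes use just two coins, $\dist{1/2,1/2}$ and $\dist{1/3,2/3}$.  Let
$\kappa_2(m)$ be the least number of different coins in an $m$-binarization
tree for the fair die.  Equivalently, it is the least number of different
ratios with which a pile of $m$ objects can be split, two ways at a time, into
single objects.

If labels may be repeated, very few coins are needed.  Feldman, Impagliazzo,
Naor, Nisan, Rudich and Shamir~\cite{feldman} roll any fair die in $O(\ln m)$
tosses of two coins, or of one coin with an irrational bias; see
also~\cite{gargano,viglietta}.  But a repeated label wastes entropy.  By the
leaf entropy theorem (see~\cite{pae}), the expected entropy of the tosses made
in a finite generating tree equals the entropy of the leaf reached.  This is
at least $\ln m$, with equality exactly when no label is repeated.  So
$\kappa_2(m)$ is the number of coins needed to roll a fair die with no waste
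at all.

Some upper bounds can be read from earlier work.  The Zhou--Bruck tree has at
most as many coins as there are ones in the binary expansion of $m$.  More
generally, any computation of $m$ from 1 by additions and multiplications
gives a tree, as we shall see.  The shortest such computation has length of
order $\ln m/\ln\ln m$ for almost all $m$~\cite{moreira,saranurak}, by methods
that go back to Brauer and Erd\H{o}s~\cite{brauer,erdos}.  Only the additions
cost coins.  Counting additions alone is a classical subject for
polynomials~\cite{borodin-cook}, and Saranurak and Jindal~\cite{saranurak}
analyze integer computations with up to three additions.  We know of no
earlier work that finds the order of growth of the number of additions for
integers, or that studies $\kappa_2$.

In this paper we prove that
\[
\kappa_2(m)\sim\sqrt{\frac{8\ln m}{\ln\ln m}}
\]
for almost all $m$, that is, along a set of density one, and that the right
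side is an asymptotic upper bound for all $m$.  The argument covers trees of
any fixed degree.  In the construction, half of the coins produce the small
primes, and each of the others attaches one digit of $m$ in a very large
radix.  The lower bound takes more work, because one coin can perform many
different additions.  Its tools are two counting statements, which we call the
gap lemma and the product lemma.


\section{Sources of a Tree}
Throughout, $d\ge2$ is fixed, and implied constants depend only on $d$.
Entropies are in nats.

\subsection{Trees and Chains}
An {\em $(m,d)$-tree\/} is a rooted tree with $m$ equally likely leaves in
which every node (internal vertex) has between 2 and $d$ children.  The case
$d=2$ is that of binarization trees.  The {\em size\/} of a vertex is the
number of leaves under it; a leaf has size 1.

A {\em source\/} is a probability distribution
$\pi=\dist{\pi(1),\dots,\pi(f)}$, with $2\le f\le d$, whose entries are
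positive rationals in nondecreasing order.  A node of size $n$ whose children
have sizes $a_1\le\dots\le a_f$ {\em uses\/} the source
$\dist{a_1/n,\dots,a_f/n}$.

\begin{definition}
Let $\kappa_d(m)$ be the least number of different sources used by an
$(m,d)$-tree.
\end{definition}

\begin{definition}
A {\em chain\/} is a sequence that starts with 1, in which each later term is
either a product of two earlier terms or a sum of at most $d$ earlier terms,
repetitions being allowed.  Let $\alpha_d(m)$ be the least number of sums in a
chain that contains $m$.
\end{definition}

A chain assigns a tree to each of its terms.  For 1, take a leaf.  For a
product $ab$, replace every leaf of the tree for $a$ by a copy of the tree for
$b$; no new source appears.  For a sum, join the trees for the summands under
a new root; at most one new source appears.  Hence
\begin{equation}\label{eq:kappa-alpha}
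\kappa_d(m)\le\alpha_d(m).
\end{equation}
For example, the tree \eqref{eq:six} comes from $2=1+1$, $3=1+2$, $6=2\cdot3$.
Put
\[
\Lambda(L)=\sqrt{\frac{8L}{(d-1)\ln L}}.
\]

\begin{theorem}\label{thm:main}
Fix $d\ge2$.
\begin{itemize}
\item[(a)] As $m\to\infty$, we have
$\kappa_d(m)\le\alpha_d(m)\le(1+o(1))\Lambda(\ln m)$.
\item[(b)] For each fixed $0<c\le1$, the number of $m\le x$ with
$\kappa_d(m)\le c\,\Lambda(\ln x)$ is $x^{c^2+o(1)}$ as $x\to\infty$.  The same
holds for $\alpha_d$.
\end{itemize}
In particular, $\kappa_d(m)\sim\alpha_d(m)\sim\Lambda(\ln m)$ for almost all
$m$.
\end{theorem}

We derive the theorem from three lemmas, whose proofs are in
Section~\ref{sec:proofs}.  From now on $L$ is a sufficiently large real
number, and we consider integers $m\le e^L$.

\subsection{The Upper Bound}
Once a chain contains some small primes, all their products are free.  The
first lemma turns such products into a full set of digits, for a radix as
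large as the number of products.

\begin{lemma}[Digit Lemma]\label{lemma:digit}
Let $h\ge2$, and let $A$ be a set of $N\ge2$ positive integers, each at most
$e^h$ and with no prime factor greater than $N$.  Then there are a prime $Q$
with $N<Q\le2N$ and positive integers $g_1,\dots,g_r<Q$, where $r=O(\ln h)$,
such that every nonzero residue class modulo $Q$ contains a number
\begin{equation}\label{eq:digit}
a\prod_{j\in J}g_j,\qquad a\in A,\quad J\subseteq\{1,\dots,r\}.
\end{equation}
\end{lemma}

We balance the cost of preparing the digits against the cost of Horner's rule,
as Paterson and Stockmeyer~\cite{paterson} do for polynomials.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\beta(L)=\max_{m\le e^L}\alpha_d(m)$.  By \eqref{eq:kappa-alpha}, it is
enough to show that
\begin{equation}\label{eq:beta}
\beta(L)\le(1+o(1))\Lambda(L).
\end{equation}
Put $s=\lceil\Lambda(L)/2\rceil$ and $E=\lfloor\sqrt L/\ln^4L\rfloor$.  Let $A$
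consist of the products of powers of the first $s$ primes with exponents in
$\{0,\dots,E-1\}$.  These primes are less than $L$, so
Lemma~\ref{lemma:digit} applies with
\[
N=E^s,\qquad h=sE\ln L=O(L/\ln^{7/2}L).
\]
It gives $r=O(\ln L)$ and a prime $Q$ with
$s\ln E\le\ln Q=O(\sqrt{L\ln L})$.  Call 0 and the numbers \eqref{eq:digit}
{\em digits}.  With $B=\exp(L/\ln^3L)$, every digit is at most
$e^hQ^r\le B/2$.

Let $m_0=m\le e^L$.  As long as $m_i>B$, choose a digit
$b_i\equiv m_i\pmod Q$ and put $m_{i+1}=(m_i-b_i)/Q$, a positive integer not
exceeding $m_i/Q$.  The process stops at some $m_t\le B$ with $t\le L/\ln Q$.

We now build a chain for $m$.  The first $s$ primes, taken in increasing
order, cost one sum each, since $p=1+(p-1)$ and $p-1$ is a product of smaller
primes.  Next append optimal chains for $Q,g_1,\dots,g_r$ and $m_t$.  All
nonzero digits and all powers of $Q$ are then available by multiplication.  For
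$j\le d-1$ and $i+j\le t$, the identity
\begin{equation}\label{eq:horner}
m_i=Q^jm_{i+j}+Q^{j-1}b_{i+j-1}+\dots+Qb_{i+1}+b_i,
\end{equation}
with its zero terms omitted, produces $m_i$ from $m_{i+j}$ by at most one sum.
So $\lceil t/(d-1)\rceil$ more sums reach $m$, and
\begin{equation}\label{eq:rec}
\beta(L)\le\Bigl[s+\frac{L}{(d-1)s\ln E}+1\Bigr]
  +(r+1)\,\beta(\ln Q)+\beta(L/\ln^3L).
\end{equation}
Since $\ln E\sim\frac12\ln L$, the bracket is $(1+o(1))\Lambda(L)$.

It remains to discard the last two terms.  Take $L_0$ so large that, for
$L\ge L_0$, the inequality \eqref{eq:rec} holds and each of the three
quantities
\[
\text{the bracket},\qquad (r+1)\sqrt{\ln Q},\qquad \sqrt{L/\ln^3L}
\]
is at most $\sqrt L/3$.  The function $\beta$ is bounded on $[0,L_0]$ and
vanishes below $\ln2$, so $\beta(L)\le C\sqrt L$ on this interval for some
$C\ge1$.  By \eqref{eq:rec} and induction on $\lceil L\rceil$, the same
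inequality holds for every $L$.  The last two terms of \eqref{eq:rec} are
therefore $O(\sqrt{L/\ln^3L})=o(\Lambda(L))$, which proves \eqref{eq:beta}.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}
For a positive rational $\rho$, let
\[
v(\rho)=(\ord_p(\rho)\ln p)_{p\text{ prime}},
\]
where $\ord_p(\rho)$ is the exponent of $p$ in $\rho$.  We regard $v(\rho)$ as
an element of the space of finitely supported real sequences, with the
$\ell_1$ norm $\norm{\cdot}$.  The map $v$ is one-to-one, it turns products
into sums, and $\norm{v(a/b)}=\ln(ab)$ for a fraction in lowest terms.

Call a source {\em bounded\/} if its entries have a common denominator at most
$e^L$.  Then $\norm{v(\pi(t))}\le2L$ for each $t$.  Given a sequence
$\pi_1,\dots,\pi_k$ of bounded sources, define
\[
\theta_i=\pi_i(1),\qquad w_i=v(\theta_i),\qquad
V_i=\operatorname{span}_{\R}(w_1,\dots,w_i),\qquad u_i=\dst(w_i,V_{i-1}),
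\]
with $V_0=\{0\}$.  The distance $u_i$ measures how far the $i$th source is
from what the earlier ones provide.  Call the index $i$
\[
\text{{\em small\/} if }u_i\le L^{1/2},\qquad
\text{{\em medium\/} if }L^{1/2}<u_i\le L^{3/4},\qquad
\text{{\em large\/} if }u_i>L^{3/4}.
\]
Finally, let $M_0=\{1\}$ and
\[
M_i=\Bigl\{\rho=\theta_1^{e_1}\cdots\theta_i^{e_i}\Bigm|
 e_j\in\Z,\ \sum_j|e_j|\le3L,\ \norm{v(\rho)}\le2L\Bigr\}.
\]

Put $K=3\sqrt{L/\ln L}$, so that $K\ge\Lambda(L)$.  The letter $W$ stands for
a factor $e^{O(K\ln\ln L)}$, not necessarily the same at each occurrence.  The
next two lemmas express a trade-off.  A source with $u_i$ small can be chosen
in only a few ways, while a source with $u_i$ large adds little to the choices
that come after it.

\begin{lemma}[Gap Lemma]\label{lemma:gap}
Let $V$ be a subspace of dimension $n\le K$, and let $u\ge K$.  The number of
bounded sources $\pi$ such that
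\[
v(\pi(t)/\pi(1))\in V\ \text{ for all $t$},\qquad \dst(v(\pi(1)),V)\le u,
\]
is at most $e^{O(K)}(u/K)^{(d-1)n}$.
\end{lemma}

\begin{lemma}[Product Lemma]\label{lemma:product}
Let $\pi_1,\dots,\pi_i$ be bounded sources, with $i\le K$.  If $a$ of the
indices are small and $b$ are medium, then $|M_i|\le WL^{a/2+b/4}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $L=\ln x$.  Consider an $(m,d)$-tree with $m\le x$ that uses exactly
$k\le c\,\Lambda(L)$ sources.  All of them are bounded.  For each source,
choose a node of least size that uses it, and number the sources
$\pi_1,\dots,\pi_k$ so that these sizes are nondecreasing.  Then only
$\pi_1,\dots,\pi_{i-1}$ are used strictly below the node chosen for $\pi_i$.

Suppose that a subtree of size $n$ uses only $\pi_1,\dots,\pi_i$.  Walk from
its root to a leaf, always moving to a smallest child.  This gives
\begin{equation}\label{eq:light}
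1/n=\theta_1^{e_1}\cdots\theta_i^{e_i},\qquad e_j\ge0,\qquad
\sum_je_j\le L/\ln2\le 3L/2,
\end{equation}
where the bound on the sum holds because $\theta_j\le1/2$.  Apply this to the
children of the chosen nodes and to the whole tree.  We get
\begin{equation}\label{eq:admissible}
\pi_i(t)/\pi_i(1)\in M_{i-1}\ \text{ for all $i$ and $t$},\qquad m\in M_k.
\end{equation}

We count the sequences $(\pi_1,\dots,\pi_k,m)$ that satisfy
\eqref{eq:admissible}.  First fix $k$ and the class of each index, which can
be done in at most $(K+1)3^K$ ways.  Suppose that $\pi_1,\dots,\pi_{i-1}$ have
been chosen.  Note that $v(M_{i-1})\subseteq V_{i-1}$ and
$\dim V_{i-1}\le i-1$.
\begin{itemize}
\item If $i$ is small, Lemma~\ref{lemma:gap} with $u=L^{1/2}$ leaves at most
$W$ choices for $\pi_i$.
\item If $i$ is medium, Lemma~\ref{lemma:gap} with $u=L^{3/4}$ leaves at most
$WL^{(d-1)(i-1)/4}$ choices.
\item If $i$ is large, we use the fact that the ratios in
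\eqref{eq:admissible} determine $\pi_i$.  By Lemma~\ref{lemma:product}, there
are at most $d\,|M_{i-1}|^{d-1}\le WL^{(d-1)(a/2+b/4)}$ choices, where $a$ and
$b$ count the small and the medium indices before $i$.
\end{itemize}
The number of sequences of sources is thus at most $W^kL^{(d-1)\sigma}$, where
$\sigma$ is a sum of weights over the pairs $j<i$.  A pair has weight $1/4$ if
$i$ is medium, weight $1/2$ if $i$ is large and $j$ is small, weight $1/4$ if
$i$ is large and $j$ is medium, and weight 0 otherwise.  If there are $k_1$
small, $k_2$ medium and $k_3$ large indices in all, then
\begin{equation}\label{eq:eighth}
\sigma\le\frac{k_1k_3}2+\frac{k_2(k_1+k_3)}4+\frac{k_2^2}8
 =\frac12\Bigl(k_1+\frac{k_2}2\Bigr)\Bigl(k_3+\frac{k_2}2\Bigr)
 \le\frac{k^2}8.
\end{equation}
Lastly, $m$ has at most $|M_k|\le WL^{K/2}$ possible values.

Since $K^2\ln\ln L=o(L)$, the factors $(K+1)3^K$, $W^{K+1}$ and $L^{K/2}$ are
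all $e^{o(L)}$.  So the number of $m\le x$ with
$\kappa_d(m)\le c\,\Lambda(L)$ is at most
\[
\exp\Bigl(\frac{d-1}8\,c^2\Lambda(L)^2\ln L+o(L)\Bigr)=x^{c^2+o(1)}.
\]
In the other direction, fix $0<c_1<c$.  By \eqref{eq:beta}, every
$m\le x^{c_1^2}$ satisfies
$\alpha_d(m)\le(c_1+o(1))\Lambda(L)\le c\,\Lambda(L)$.  Together with
\eqref{eq:kappa-alpha}, this proves (b) for both functions.

For each $c<1$, part (b) shows that the integers with
$\kappa_d(m)\le c\,\Lambda(\ln m)$ have density zero, because $\Lambda$ is
eventually increasing.  With (a), this gives the last assertion of the
theorem.
\end{proof}


\section{Examples}
In this section $d=2$.

\subsection{Dice That Need at Most Two Coins}
Number the coins of a tree as in the proof above.  The first one occurs at a
node of size 2, so it is fair.  By \eqref{eq:admissible}, the two entries of
the second have ratio $2^c$ for some integer $c\ge1$, so that
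$\theta_2=1/(2^c+1)$.  Then \eqref{eq:light} gives the forward implication in
\[
\kappa_2(m)\le2\iff m=2^a(2^c+1)^b\ \text{ for some integers }a,b,c\ge0,
\]
and \eqref{eq:kappa-alpha} gives the converse.  The corresponding statement
for chains is in \cite[Fact 7]{saranurak}.  The smallest fair die that needs
three coins has 7 faces.

\subsection{Free Digits}
Three coins provide $2=1+1$, $3=1+2$ and $17=1+2^4$.  The following products
of twos and threes form a full set of nonzero digits for the radix 17:
\[
\small
\begin{tabular}{c|cccccccccccccccc}
\hline
residue&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16\\
\hline
digit&1&2&3&4&192&6&24&8&9&27&96&12&64&48&32&16\\
\hline
\end{tabular}
\]
From here on, attaching a digit costs at most one coin.  For instance,
\[
96677=17\bigl(17(17\cdot18+27)+24\bigr)+32
\]
shows that $\kappa_2(96677)\le6$.  Several digits exceed the radix.  In the
proof of Theorem~\ref{thm:main}(a) they may be far larger: the radix has about
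$L^{1/2}$ bits, and a digit may have nearly $L$ bits, up to logarithmic
factors.

\subsection{One Coin for Two Sums}
Consider the six coins that belong to the sums
\[
2=1+1,\quad 3=1+2,\quad 7=3+4,\quad 10=3+7,\quad 15=7+8,\quad 35=3+32.
\]
Without a further sum, the chain reaches only products of $2,3,7,10,15,35$,
and 50 is not among them.  Yet the same six coins roll a fair die with 50
faces, because the split $50=15+35$ reuses the coin $\dist{3/10,7/10}$.  This
is why a count of chains does not by itself bound $\kappa_2$ from below, and
why Section~\ref{sec:lower} must allow for cancellation in the products
\eqref{eq:light}.


\section{The Three Lemmas}\label{sec:proofs}
For the digit lemma, we first choose a prime modulo which $A$ has few
collisions.  We then fill in the missing residues by doubling, in the manner
of Erd\H{o}s and R\'enyi~\cite{erdos-renyi}.

\begin{proof}[Proof of Digit Lemma]
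By Chebyshev's estimates, the interval $(N,2N]$ contains at least $c_0N/\ln N$
primes, for an absolute constant $c_0>0$.  The difference of two distinct
elements of $A$ is divisible by at most $h/\ln N$ of them.  So for one of
these primes, $Q$, at most $Nh/c_0$ ordered pairs of distinct elements of $A$
are congruent.  By the Cauchy--Schwarz inequality, $A$ meets at least
$N^2/(N+Nh/c_0)$ residue classes modulo $Q$, and none of them is zero.  Hence
the image of $A$ in the group $G=(\Z/Q\Z)^\times$ has density at least
$\delta=1/(2+2h/c_0)$.

If a set $X\subseteq G$ misses a fraction $\eta$ of $G$, then $X\cup gX$
misses a fraction $\eta^2$ on average over $g\in G$, and so at most $\eta^2$
for some $g$.  Apply this $r$ times, starting from the image of $A$.  We obtain
$g_1,\dots,g_r$ for which the numbers \eqref{eq:digit} miss a fraction at most
$\exp(-2^r\delta)$.  Once $2^r\ge(\ln Q)/\delta$, this is less than $1/|G|$,
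and nothing is missed.  As $\ln Q\le h+1$, we can take $r=O(\ln h)$.
\end{proof}

Both of the remaining proofs use the following bound.  If $n\le K$ and
$R\ge1$, then
\begin{equation}\label{eq:ball}
\#\{y\in\Z^n\mid\norm y\le KR\}
 \le e^K\sum_{y\in\Z^n}e^{-\norm y/R}
 \le e^K(1+2R)^n\le9^KR^n.
\end{equation}

A source is a solution of the equation $x_1+\dots+x_f=1$.  The idea of
counting such solutions near a multiplicative group, by combining a gap
principle with a covering by balls, comes from the theory of unit
equations~\cite{beukers,ess}.  Our solutions are positive and bounded, which
permits an elementary proof.

\begin{proof}[Proof of Gap Lemma]
It suffices to count the sources with a fixed number $f\le d$ of entries.  Let
$Z_0\subset\R^f$ be the finite set of these sources, with the metric
\[
\delta(x,y)=\max_t\norm{v(x(t))-v(y(t))}.
\]
Its diameter is at most $4L$.

{\em Step 1.  Let $h\ge1$.  If $X,Y\subseteq Z_0$ each have diameter at most
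$h$ and have the same linear span in $\R^f$, then $\delta(x,y)\le8d^2h$ for
all $x\in X$ and $y\in Y$.}

Consider
\[
P=\Bigl\{\gamma\in\R_{\ge0}^f\Bigm|\sum_j\gamma_jx'(j)=1
  \text{ for all }x'\in X\Bigr\}.
\]
The equations say that $\gamma-(1,\dots,1)$ is orthogonal to the span of $X$,
so $Y$ defines the same set $P$.  It is a bounded polytope, since the entries
of $x$ are positive, and it contains $(1,\dots,1)$.  Hence, for any given $t$,
it has a vertex $\gamma$ with $\gamma_t>0$.  Let $J$ be the support of
$\gamma$.  Because $\gamma$ is a vertex, the columns $(x'(j))_{x'\in X}$ with
$j\in J$ are linearly independent.  Therefore $z_j=\gamma_jx(j)$ is the unique
solution of
\[
\sum_{j\in J}\frac{x'(j)}{x(j)}\,z_j=1\qquad(x'\in X).
\]
Each coefficient has numerator and denominator at most $e^h$.  Select $|J|$
independent equations and clear the denominators in each.  The resulting
integers, on both sides, are at most $e^{dh}$.  By Cramer's rule,
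$\gamma_tx(t)$ is a quotient of two positive integers not exceeding
$d!\,e^{d^2h}\le e^{2d^2h}$.  Thus $\norm{v(\gamma_tx(t))}\le4d^2h$.  The same
argument applied to $Y$, with the same vertex, gives
$\norm{v(\gamma_ty(t))}\le4d^2h$.  Subtracting proves Step~1.

{\em Step 2.  Put $C=64d^2$.  A subset of $Z_0$ of diameter at most $Cu$ has at
most $F_*=e^{O(K)}(u/K)^{(d-1)n}$ elements.}

Fix an element $y$ of the subset.  Any element $x$ is determined by the
rationals
\[
\rho_t=\frac{x(t)/x(1)}{y(t)/y(1)},\qquad t=2,\dots,f,
\]
and these satisfy $v(\rho_t)\in V$ and $\norm{v(\rho_t)}\le2Cu$.  Choose $n$
primes such that a vector of $V$ is determined by its coordinates at these
primes.  The exponents of these primes in $\rho_t$ form an integer vector of
norm at most $2Cu/\ln2\le3Cu$.  By \eqref{eq:ball}, each $\rho_t$ has at most
$9^K(3Cu/K)^n$ possible values.  This proves Step~2.

{\em Step 3.}  Let $F(q)$ be the largest size of a subset of $Z_0$ whose
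linear span has dimension at most $q$, so that $F(0)=0$.  Suppose that
$Z\subseteq Z_0$ has a span of dimension $q\ge1$ and has diameter at most $h$,
where $h>Cu$.

By the hypothesis of the lemma, every $v(x(t))$ is within distance $u$ of $V$.
So to each $x\in Z$ we can assign a point of $V^f$ within distance $u$ of
$(v(x(t)))_t$, where the norm of a tuple is the maximum of the norms of its
components.  These points lie in a ball of radius $h+2u\le2h$ in a normed space
of dimension at most $dK$.  By the usual comparison of volumes, this ball is
covered by at most $(1+4C)^{dK}$ balls of radius $h/C$.  Hence $Z$ splits into
at most $(1+4C)^{dK}$ parts, each of diameter at most
\[
2h/C+2u\le4h/C=h/(16d^2).
\]
The last quantity is at least 1.  Let $Z'$ be the union of the parts that have
the same span as $Z$.  By Step~1, the diameter of $Z'$ is at most $h/2$.  Every
other part has at most $F(q-1)$ elements, so
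\[
|Z|\le|Z'|+(1+4C)^{dK}F(q-1).
\]
The set $Z'$ is empty or has the same span as $Z$, and in the latter case the
argument can be repeated with $h/2$.  Starting from $h=4L$, after $O(\ln L)$
rounds we reach a set to which Step~2 applies.  Thus
$F(q)\le F_*+e^{O(K)}F(q-1)$, and $|Z_0|=F(f)\le e^{O(K)}F_*$.
\end{proof}

For the product lemma, we reveal the exponents from last to first and predict
each one by the principle of maximum entropy.  A wrong prediction at an index
with large $u_j$ lowers the maximum entropy considerably, and there is little
entropy to lose.  The inequality \eqref{eq:drop} below is a weak form of
Csisz\'ar's Pythagorean inequality~\cite{csiszar} combined with Pinsker's
inequality $D(z\,\|\,z')\ge\frac12\norm{z-z'}^2$.

\begin{proof}[Proof of Product Lemma]
We may assume that $i\ge1$.  Let $S$ be the set of primes that occur in
$\theta_1,\dots,\theta_i$.  Since $\norm{w_j}\le2L$, we have
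$1\le|S|\le3KL$.  Let $\Delta$ be the simplex of probability distributions on
$S\times\{+,-\}$, and define
\[
Tz=2L\,\bigl(z(p,+)-z(p,-)\bigr)_{p\in S}.
\]
Then $T$ maps $\Delta$ onto the ball of radius $2L$ in $\R^S$, and
$\norm{Tz-Tz'}\le2L\norm{z-z'}$.

For $\rho\in M_i$, fix exponents $e_1,\dots,e_i$ as in the definition of
$M_i$.  For $0\le j\le i$, let
\[
\Delta_j=\Bigl\{z\in\Delta\Bigm| Tz\in\sum_{l>j}e_lw_l+V_j\Bigr\}.
\]
These sets are compact and convex, and
$\Delta_0\subseteq\Delta_1\subseteq\dots\subseteq\Delta_i$.  They are nonempty
because $\norm{v(\rho)}\le2L$.  Let $z_j$ be the unique element of $\Delta_j$
with the largest entropy.  It depends only on $e_{j+1},\dots,e_i$.

The midpoint $\bar z$ of $z_{j-1}$ and $z_j$ lies in $\Delta_j$.  Therefore
\[
2H(z_j)\ge2H(\bar z)
 =H(z_j)+H(z_{j-1})+D(z_j\,\|\,\bar z)+D(z_{j-1}\,\|\,\bar z),
\]
and Pinsker's inequality gives
\begin{equation}\label{eq:drop}
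\norm{z_j-z_{j-1}}^2\le4\bigl(H(z_j)-H(z_{j-1})\bigr).
\end{equation}
The right sides add up to at most $4\ln(2|S|)\le8\ln L$.  By the
Cauchy--Schwarz inequality and the definition of $K$, for large $L$,
\begin{equation}\label{eq:path}
\sum_{j=1}^i\norm{Tz_j-Tz_{j-1}}\le2L\sqrt{8K\ln L}
 \le\tfrac12KL^{3/4}\ln L.
\end{equation}

Suppose that $j$ is not small.  Then $w_j\notin V_{j-1}$, so there is a unique
real number $c_j$ with
\[
Tz_j\in\sum_{l>j}e_lw_l+c_jw_j+V_{j-1}.
\]
This is the prediction of $e_j$, and it too depends only on
$e_{j+1},\dots,e_i$.  The difference $Tz_{j-1}-Tz_j$ lies in
$(e_j-c_j)w_j+V_{j-1}$, whence
\begin{equation}\label{eq:error}
u_j\,|e_j-c_j|\le\norm{Tz_j-Tz_{j-1}}.
\end{equation}

Put $y_j=e_j$ if $j$ is small, and $y_j=e_j-\lfloor c_j\rfloor$ otherwise.
From the integer vector $y$ we can recover $e_i,e_{i-1},\dots,e_1$ in turn,
and hence $\rho$.  The bound $\sum|e_j|\le3L$, together with \eqref{eq:path}
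and \eqref{eq:error}, gives
\[
\sum_{j\text{ small}}|y_j|\le KL^{1/2}\ln L,\qquad
\sum_{j\text{ medium}}|y_j|\le KL^{1/4}\ln L,\qquad
\sum_{j\text{ large}}|y_j|\le K\ln L,
\]
since rounding adds at most $K$ to each sum.  Applying \eqref{eq:ball} to the
three groups of coordinates, we find that $y$ has at most
$9^{3K}(\ln L)^KL^{a/2+b/4}$ possible values.
\end{proof}


\section{Remarks}
\subsection{What a $d$-Faced Source Is Worth}
Binarization replaces one $d$-faced source by at most $d-1$ coins, so
$\kappa_2(m)\le(d-1)\kappa_d(m)$.  Theorem~\ref{thm:main} shows that, for
almost all $m$, the true ratio tends to $\sqrt{d-1}$.  The construction
suggests why.  A $d$-faced source attaches $d-1$ digits at a time, but it still
supplies only one new prime.  For $d\ge3$ and almost all $m$, therefore,
the factor $d-1$ from this node-by-node replacement overstates the number of
coins needed.

\subsection{The Number of Tosses}
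The trees in Theorem~\ref{thm:main}(a) can be taken to have depth at most
$2\log_2m$, so the number of tosses has the same order as in~\cite{feldman}.
Call a chain {\em shallow\/} if, in each sum other than $3=1+2$, every summand
is at most half of the sum or was obtained as a product of two terms greater
than 1.  By induction along a shallow chain, the tree for a term $n\ge2$ has
depth at most $2\log_2n-1$, and at most $2\log_2n-2$ if $n$ is such a product.
The chain for the primes is shallow, and with multiplications it reaches any
given integer.  The sums \eqref{eq:horner} also qualify, because the digits
are at most $B/2$ and $B\ge4Q$.  So the proof of \eqref{eq:beta} applies
unchanged to shallow chains.

\subsection{All Fair Dice at Once}
Suppose that one set of coins must serve every fair die with at most $m$
faces.  If waste is allowed, $O(\ln m)$ coins suffice with $O(\ln m)$
tosses~\cite{feldman}.  Without waste, the number of coins needed is exactly
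the number of primes up to $m$.  Indeed, the root of a tree with a prime number
$p$ of leaves uses a coin with denominator $p$, and the chain for the primes
shows that one coin per prime is enough.

\subsection{Open Questions}
Our lower bound is a counting argument, and it exhibits no explicit sequence
of dice that attains it.  The radix and the numbers $g_j$ are found by
averaging, and we do not claim a polynomial-time construction of the trees.
We also do not know whether $\kappa_2(m)<\alpha_2(m)$ for some $m$.  Finally,
rolling several dice together cannot increase the number of coins, since
$\kappa_2(m^n)\le\kappa_2(m)$.  Is $\min_{n\ge1}\kappa_2(m^n)$ unbounded as a
function of $m$?


\end{document}
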